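# The Worst-Case Price of Convex Storage Functions in Nonlinear Discrete-Time Stochastic $H_\infty$ Control with Full-State Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be lost when the $l_2$-gain of $x_{k+1}=f(x_k,\omega_k)+v_k$, $z_k=m(x_k)$ must be certified by a convex storage function. The maps $f$ and $m$ are Borel and vanish at the origin. Suppose the gain is at most $\gamma$ against disturbances that may see the current noise; without noise, this is the ordinary gain. If $\mathbb E|f(x,\omega_0)|^2\le r^2|x|^2$ with $r<1$, a convex storage function certifies the level $\gamma/\sqrt{1-r^2}$. If $|m(x)|\ge|x|$ and $1<\gamma<\sqrt3$, one certifies $2/(3-\gamma^2)$, with no further condition on $f$. Both bounds are cases of one formula, which is sharp in every dimension $n\ge2$. For quadratic storage functions and noise-free systems, the first bound becomes $\gamma/(1-r)$ and the threshold $\sqrt3$ becomes the golden ratio. If the gain bound holds only for disturbances that do not see the current noise, then at every positive noise level convex functions are no better than quadratic ones in the worst case. For control-affine plants we also obtain a convex relaxation of state-feedback design with a sharp approximation factor.

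## 1. Introduction

The $H_\infty$ problem goes back to Zames [1], and its nonlinear theory rests on the storage functions of Willems [2]. In discrete time, Lin and Byrnes [3] treated deterministic nonlinear systems, and El Bouhtouri, Hinrichsen and Pritchard [4] treated linear systems with multiplicative noise. Berman and Shaked [5] gave a bounded real lemma for nonlinear stochastic systems. In their inequality the state and the disturbance occur together inside the storage function, which makes it hard to use unless that function is quadratic.

Lin, Zhang, Zhang and Chen [6] observed that convexity is enough to separate the two variables. For the system
$$x_{k+1}=f(x_k,\omega_k)+g(x_k,\omega_k)v_k,\qquad z_k=\begin{bmatrix}m(x_k)\\ m_1(x_k)v_k\end{bmatrix},\tag{1}$$
they derived a test for the gain in terms of a convex function $V$ and a number $\beta>1$. They denoted the best level it can certify by $\gamma^*$.

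Convex certificates have also been studied elsewhere. Ahmadi and Jungers [7] proved that sos-convex Lyapunov functions exist for all stable switched linear systems. They also showed that a common convex Lyapunov function makes convex combinations of nonlinear maps stable, while a nonconvex one need not. Jongeneel and Schwan [8] gave obstructions to convex Lyapunov functions for stable vector fields. Hajar, Ghane and Hassibi [9] used convex storage functions and their conjugates for linear plants with strictly convex costs. For stochastic systems with cone-bounded nonlinearities, Patel and Chapman [10] obtained performance bounds from quadratic functions.

These works leave three questions open.

- The converse result [6, Theorem 3.1] is stated under convexity assumptions on $|m|^2$ and $|m\circ f|^2$. Can a gain bound force a convex storage function to exist when the data have no convexity?
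- As noted in [6, Remark 3.2], $\gamma^*$ need not equal the true gain. How far apart can they be?
- Convex functions were proposed because quadratic ones are conservative. How much better is their guarantee?

We answer these questions when the disturbance enters every state coordinate:
$$x_{k+1}=f(x_k,\omega_k)+v_k,\qquad z_k=m(x_k),\qquad x_k,v_k\in\mathbb R^n .\tag{2}$$
A constant invertible $g$ reduces to this case by a change of coordinates. Remark 3.2 shows that a rank condition on $g$ is needed.

Two gains occur. The *ordinary gain* allows $v_k$ to depend on $\omega_0,\dots,\omega_{k-1}$. The *preview gain* also allows it to depend on $\omega_k$. The test of [6] bounds both, and they agree when there is no noise. For $n\ge2$, the table gives the exact supremum of the best certifiable level over systems with gain at most $\gamma$. The noise level $\sigma$ is defined in Section 2.

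| Storage function and gain | $\mathbb E\lvert f\rvert^2\le r^2\lvert x\rvert^2$, $r<1$, any $m$ | $\lvert m(x)\rvert\ge\lvert x\rvert$, $\gamma>1$, any $f$ |
|---|---|---|
| Convex; preview gain, or no noise | $\gamma/\sqrt{1-r^2}$ | $2/(3-\gamma^2)$ if $\gamma<\sqrt3$, otherwise $\infty$ |
| Quadratic; no noise | $\gamma/(1-r)$ | $\gamma/(1+\gamma-\gamma^2)$ if $\gamma<\frac{1+\sqrt5}2$, otherwise $\infty$ |
| Convex or quadratic; ordinary gain, $0<\sigma\le1$ | $\gamma/(1-r)$ | finite if and only if $\gamma^2<\frac{3+\sqrt{5-4\sigma^2}}2$ |

In the first row, the supremum of $\gamma^*$ exceeds the two entries by factors of at most $2\sqrt2$ and $3/2$. We know of no earlier sharp bounds of this kind.

The proofs start from the available storage, which need not be convex. Maximizing over the disturbance makes it semiconvex, a property familiar from max-plus methods [11]. The new step is to show that the associated conjugate function, suitably regularized, is itself a storage function at the optimal worst-case level.

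Section 2 defines the gains and constructs the available storage. Section 3 states the bounded real lemmas and proves the upper bounds. Section 4 treats state feedback. Section 5 constructs the systems that prove sharpness.

*Notation.* $\mathbb R^+=[0,\infty)$; $|x|$ is the Euclidean norm; $e_1,\dots,e_n$ is the standard basis; $\mathbf 1_A$ is the indicator of $A$; and $q^*(y)=\sup_p\{p^Ty-q(p)\}$ is the conjugate of a function $q$, which need not be convex.

## 2. Preliminaries

The random vectors $\omega_k$ are independent and identically distributed, and $\mathscr F_k$ is generated by $\omega_0,\dots,\omega_{k-1}$. All maps defining a system are Borel, with $f(0,\cdot)=0$ and $m(0)=0$. The law of $\omega_0$ is part of the system. We write $f_x=f(x,\omega_0)$.

**Definition 2.1.** The *ordinary gain* $\|\mathcal L\|$ is the least $\gamma\in[0,\infty]$ such that
$$\sum_{k\ge0}\mathbb E|z_k|^2\le\gamma^2\sum_{k\ge0}\mathbb E|v_k|^2$$
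for $x_0=0$ and all finite-energy disturbances with $v_k$ being $\mathscr F_k$-measurable. The *preview gain* $\|\mathcal L\|_+$ is defined in the same way with $v_k$ being $\mathscr F_{k+1}$-measurable.

Clearly $\|\mathcal L\|\le\|\mathcal L\|_+$. If $f$ does not depend on $\omega$, the two gains of (2) agree, since the bound for deterministic inputs can be applied to each sample path.

**Definition 2.2.** A Borel function $V:\mathbb R^n\to\mathbb R^+$ with $V(0)=0$ is a *storage function at level $\gamma$* for (2) if
$$\mathbb EV(f_x+v)-\gamma^2|v|^2\le V(x)-|m(x)|^2\qquad\text{for all }x,v.\tag{3}$$
The infimum of such levels over convex $V$ is $\gamma_c$. The infimum over positive semidefinite quadratic forms is $\gamma_q$. An empty infimum is $\infty$.

For convex $V$ we also use the stronger inequality
$$\mathbb E\sup_v\{V(f_x+v)-\gamma^2|v|^2\}\le V(x)-|m(x)|^2.\tag{4}$$
For (2), the test of [6, Proposition 3.2] asks for a convex $V\ge0$ and a number $\beta>1$ such that, for all $x$,
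$$\frac1\beta\,\mathbb EV(\beta f_x)\le V(x)-|m(x)|^2,\qquad V(x)\le\Big(1-\frac1\beta\Big)\gamma^2|x|^2 .\tag{5}$$
The infimum of these levels $\gamma$ is $\gamma^*$. The next lemma is essentially the argument of [6].

**Lemma 2.1.** *Inequality (3) implies $\|\mathcal L\|\le\gamma$, and (4) implies $\|\mathcal L\|_+\le\gamma$. Moreover, (5) implies (4). Hence*
$$\|\mathcal L\|\le\gamma_c\le\min\{\gamma_q,\gamma^*\},\qquad \|\mathcal L\|_+\le\gamma^*.$$

*Proof.* For both classes of disturbances, $x_k$ is independent of $\omega_k$. Thus (3), respectively (4), gives
$$\mathbb EV(x_{k+1})+\mathbb E|z_k|^2\le\mathbb EV(x_k)+\gamma^2\mathbb E|v_k|^2.$$
All terms are finite by induction, and summation gives the gain bounds. Under (5), convexity gives
$$V(y+v)\le\tfrac1\beta V(\beta y)+\big(1-\tfrac1\beta\big)V\big(\tfrac\beta{\beta-1}v\big)\le\tfrac1\beta V(\beta y)+\gamma^2|v|^2,$$
which yields (4). ∎

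The next lemma is the available-storage construction of [2], adapted to the preview gain. We give the proof because the data are only Borel.

**Lemma 2.2.** *If $\|\mathcal L\|_+\le1$, there are Borel functions $S,W:\mathbb R^n\to[0,\infty]$ such that*
$$S(x)=|m(x)|^2+\mathbb EW(f_x)\le|x|^2,\qquad W(y)=\sup_p\{S(p)-|p-y|^2\}.\tag{6}$$

*Proof.* Put $W_0=0$ and
$$S_N(x)=|m(x)|^2+\mathbb EW_N(f_x),\qquad W_{N+1}(y)=\sup_p\{S_N(p)-|p-y|^2\}.$$
Both sequences take values in $[0,\infty]$ and increase with $N$. The function $W_{N+1}$ is a supremum of continuous extended-real functions of $y$. By the Lindelöf property, the supremum may be restricted to a sequence $p_1,p_2,\dots$ that does not depend on $y$. In particular, all these functions are Borel.

We claim the following. Let $Y$ be an $\mathscr F_{k+1}$-measurable random vector, and let $a<\mathbb EW_N(Y)$. Then there are bounded $\mathscr F_{j+1}$-measurable $v_j$, $k\le j<k+N$, for which the trajectory with $x_{k+1}=Y+v_k$ satisfies
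$$\sum_{j=k}^{k+N-1}\mathbb E\big[|m(x_{j+1})|^2-|v_j|^2\big]>a .$$

This is trivial for $N=0$. Assume it for $N$, and let $a<\mathbb EW_{N+1}(Y)$. Consider the candidates $u=0$ and $u=p_j-Y$ with $j\le i$ and $|u|\le i$. Let $u_i$ be the first of them that maximizes $S_N(Y+u)-|u|^2$. The maximal values are nonnegative and increase to $W_{N+1}(Y)$. By monotone convergence, $v_k=u_i$ with $i$ large gives
$$\mathbb E|m(x_{k+1})|^2+\mathbb EW_N\big(f(x_{k+1},\omega_{k+1})\big)-\mathbb E|v_k|^2>a.$$
If the first term is infinite, continue with zero inputs. Otherwise apply the induction hypothesis to $f(x_{k+1},\omega_{k+1})$. This proves the claim.

Take $k=0$ and $Y=0$. The sum in the claim is nonpositive because $\|\mathcal L\|_+\le1$. Hence $W_N(0)=0$ for every $N$, and so $S_N(p)\le|p|^2$. Letting $N\to\infty$ and using monotone convergence gives (6). ∎

Replacing $m$ by $m/\gamma$ divides both gains and all certified levels by $\gamma$. We may therefore normalize the gain bound to $1$. For $0<r<\infty$, $0\le\rho<1$ and $\sigma\ge0$, consider the following assumptions, each required for all $x$.

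**($A_1$):** $\mathbb E|f_x|^2\le r^2|x|^2$.

**($A_2$):** $|m(x)|\ge\rho|x|$.

**($A_3$):** $\mathbb E|f_x-\mathbb Ef_x|^2\le\sigma^2|x|^2$.

Assumption ($A_2$) is void for $\rho=0$. If ($A_2$) holds with $\rho>0$ and $\|\mathcal L\|\le1$, the single impulse $v_0=x$ shows that ($A_1$) holds automatically with $r=1/\rho$.

## 3. A convex version of the bounded real lemma

Define $\kappa,\ell,\mu\ge0$ by
$$\kappa=\frac{\rho^2}{1-\rho^2},\qquad \ell=\min\Big\{r,\frac1\rho-\rho\Big\},\qquad \mu^2=\max\big\{\rho^2,\ \min\{1-\ell^2,\,1-\kappa\ell^2\}\big\},$$
with $\ell=r$ if $\rho=0$. Direct computation gives
$$\kappa\ell\le\rho,\qquad \kappa\ell^2\le1-\rho^2,\qquad \sup_p\{\rho^2|p|^2-|p-y|^2\}=\kappa|y|^2.\tag{7}$$
Set
$$\Phi=\Phi(r,\rho)=\begin{cases}\dfrac{2\mu}{1+\mu^2-\ell^2},&\ell^2<1+\rho^2,\\[2mm] \infty,&\text{otherwise.}\end{cases}\tag{8}$$
Thus $\Phi<\infty$ if and only if $r^2<1+\rho^2$ or $\rho>1/\sqrt3$. In that case $0<\mu<1$.

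**Lemma 3.1.** *Let $\Gamma,\lambda>0$. Suppose that $q:\mathbb R^n\to\mathbb R^+$ satisfies $q(0)=0$ and*
$$2\,\mathbb Eq^*(f_x)+2q(x)+\frac1\Gamma\Big(\lambda|x|^2+\frac{|m(x)|^2}\lambda\Big)\le2|x|^2\qquad\text{for all }x.\tag{9}$$
*Then*
$$V(y)=\sup_p\big\{2\Gamma\lambda\,(p^Ty-q(p))-\lambda^2|p|^2\big\}\tag{10}$$
*is convex, satisfies $0\le V(y)\le\Gamma^2|y|^2$, and satisfies (4) at level $\Gamma$.*

*Proof.* The function $V$ is a supremum of affine functions, and $p=0$ gives $V\ge0$. Since $2\Gamma\lambda p^Tv-\lambda^2|p|^2\le\Gamma^2|v|^2$, we have
$$V(y+v)\le2\Gamma\lambda\,q^*(y)+\Gamma^2|v|^2.$$
As $q^*(0)=0$, this gives the upper bound on $V$. Taking $p=x$ in (10) and using (9), we obtain
$$V(x)\ge2\Gamma\lambda\big(|x|^2-q(x)\big)-\lambda^2|x|^2\ge2\Gamma\lambda\,\mathbb Eq^*(f_x)+|m(x)|^2.$$
The last two displays imply (4). ∎

**Remark 3.1.** For $f(x)=Ax$ and $q(x)=\frac12x^TQx$ with $Q>0$, the inequality $q^*(Ax)+q(x)\le|x|^2$ reads $A^TQ^{-1}A+Q\le2I$. This is the Schur complement form of Ando's criterion [12] for the numerical radius to be at most one. So (9) is a nonlinear analogue of that criterion. We do not use Ando's theorem.

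**Lemma 3.2.** *Suppose that $\|\mathcal L\|_+\le1$ and that ($A_1$), ($A_2$) hold. With $S$ from Lemma 2.2, put $q(x)=\frac12(|x|^2-S(x))$. Then $q\ge0$, $q(0)=0$, and*
$$2\,\mathbb Eq^*(f_x)+2q(x)=|x|^2+\mathbb E|f_x|^2-|m(x)|^2,\tag{11}$$
$$|m(x)|^2+\kappa\,\mathbb E|f_x|^2\le|x|^2-2q(x).\tag{12}$$

*Proof.* The first two properties follow from $0\le S(x)\le|x|^2$. We have
$$S(p)-|p-y|^2=2(p^Ty-q(p))-|y|^2,$$
so $W(y)=2q^*(y)-|y|^2$. Substitution in (6) gives (11). Also $S(p)\ge\rho^2|p|^2$, so $W(y)\ge\kappa|y|^2$ by (7). Substitution in (6) gives (12). ∎

**Proposition 3.1.** *Under the assumptions of Lemma 3.2, if $\Phi<\infty$, then $q$ satisfies (9) with $\Gamma=\Phi$ and $\lambda=\mu$.*

*Proof.* The case $x=0$ is trivial. For $x\ne0$, put $M=|m(x)|^2/|x|^2$ and $t=\mathbb E|f_x|^2/|x|^2$. By ($A_1$), ($A_2$) and (12),
$$M\ge\rho^2,\qquad M+\kappa t\le1,\qquad t\le\ell^2.\tag{13}$$
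By (11), inequality (9) is equivalent to $D\ge0$, where
$$D=1+M-t-\frac1\Phi\Big(\mu+\frac M\mu\Big)=\theta(M-\mu^2)+(\ell^2-t),\qquad \theta=\frac{\mu^2+\ell^2-1}{2\mu^2}.$$

If $\theta=0$, then $D\ge0$ by (13).

If $\theta>0$, then $\mu^2>1-\ell^2$. This forces $\mu^2=\rho^2\le M$, so again $D\ge0$.

If $\theta<0$, then $\mu^2<1-\ell^2$, and (7) forces $\mu^2=1-\kappa\ell^2$. Hence $M-\mu^2\le\kappa(\ell^2-t)$, and $D\ge(1-\kappa|\theta|)(\ell^2-t)$. This is nonnegative because
$$\kappa|\theta|=\frac{\kappa(\kappa-1)\ell^2}{2\mu^2}\le\frac{\kappa(1-\rho^2)}{2\rho^2}=\frac12 .\qquad∎$$

We next construct certificates in the separated form (5).

**Proposition 3.2.** *Under the assumptions of Lemma 3.2, the following hold.*

*(i) If $r<1$, then $\gamma^*\le2/\sqrt{1-r}$.*

*(ii) If $\rho>1/\sqrt3$, then $\gamma^*\le3\rho/(3-\rho^{-2})$.*

*(iii) If $\Phi<\infty$, then $\gamma^*$ has a finite bound that depends only on $r$ and $\rho$.*

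*Proof.* (i) Put
$$V(y)=2|y|^2+\sup_p\{S(p)-2|p-y|^2\}=\sup_p\{S(p)-2|p|^2+4p^Ty\}.$$
This function is convex, and $S(y)+2|y|^2\le V(y)\le4|y|^2$. From $|p-y|^2\le2|p-\beta y|^2+2(\beta-1)^2|y|^2$ we get
$$V(\beta y)\le W(y)+2\big((\beta-1)^2+\beta^2\big)|y|^2.$$
Take $\beta=1/r$. Since $r((1-r)^2+1)\le1$,
$$\tfrac1\beta\mathbb EV(\beta f_x)\le\mathbb EW(f_x)+2|x|^2\le V(x)-|m(x)|^2.$$
Thus (5) holds with $\gamma^2=4/(1-r)$.

(ii) Put $\Gamma=2\rho/(3-\rho^{-2})$. We must show that $\gamma^*\le\frac32\Gamma$.

Suppose first that $\rho^2\le5/9$, and take $\beta=\rho^{-2}=1+1/\kappa$. Using (12) to eliminate $\mathbb E|f_x|^2$ from (11) gives
$$2\,\mathbb Eq^*(f_x)+2\beta q(x)\le\beta\big(|x|^2-|m(x)|^2\big).$$
With $M$ as in (13) we have $\beta M\ge1$, so
$$\beta(1-M)+\frac1\Gamma\Big(\rho+\frac M\rho\Big)=\frac{3+\beta}2-\frac{\beta-1}2\,\beta M\le2.$$
Define $V$ by (10), with $\lambda=\rho$ and with $\beta q$ in place of $q$. Then $0\le V(y)\le\Gamma^2|y|^2$ and $V(\beta y)/\beta\le2\Gamma\rho\,q^*(y)$. The last two displays give
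$$V(x)\ge2\Gamma\rho\big(|x|^2-\beta q(x)\big)-\rho^2|x|^2\ge2\Gamma\rho\,\mathbb Eq^*(f_x)+|m(x)|^2.$$
Hence (5) holds at the level $\Gamma/\sqrt{1-\rho^2}\le\frac32\Gamma$.

Now suppose that $\rho^2>5/9$. Put $\ell_0=\rho^{-1}-\rho<1$ and $P=\rho^2/(1-\ell_0)$. Then $P\ge\rho=\kappa\ell_0$, so (13) gives
$$M+\frac{Pt}{\ell_0}\le1+\Big(\frac P{\ell_0}-\kappa\Big)\ell_0^2=\rho^2+P\ell_0=P.$$
Thus $V(x)=P|x|^2$ and $\beta=1/\ell_0$ satisfy (5) at the level $\rho/(1-\ell_0)$. This level is at most $\frac32\Gamma$ exactly when $3\rho(1-\rho^2)\le1$. In the present range, $3\rho(1-\rho^2)$ is decreasing and is at most $4\sqrt5/9<1$.

(iii) If $\rho=0$, then $r<1$ and (i) applies. If $\rho>0$, take $V$ from Lemma 3.1 and Proposition 3.1, and put $\beta=1+\rho/(2\Phi r)$. Choosing $v=(\beta-1)f_x$ in (4) gives
$$\mathbb EV(\beta f_x)\le V(x)-|m(x)|^2+\tfrac14\rho^2|x|^2\le V(x)-\tfrac12|m(x)|^2.$$
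Hence $2V$ satisfies (5) with $\gamma^2=2\Phi^2\beta/(\beta-1)$. ∎

These results give the first main theorem.

**Theorem 3.1 (Convex bounded real lemma).** *Consider the systems (2) that satisfy $\|\mathcal L\|_+\le1$, ($A_1$) and ($A_2$).*

*(i) If $r^2<1+\rho^2$ or $\rho>1/\sqrt3$, each of them has a convex storage function at level $\Phi(r,\rho)$, and this function satisfies (4).*

*(ii) For every $n\ge2$, the supremum of $\gamma_c$ over these systems equals $\Phi(r,\rho)$. It is unchanged if only noise-free $C^\infty$ systems are allowed.*

*(iii) For every $n\ge2$, the supremum of $\gamma^*$ is finite if and only if the condition in (i) holds.*

*Proof.* Lemma 3.1 and Proposition 3.1 give (i) and the upper bound in (ii). Example 5.1 gives the lower bound. Part (iii) follows from (ii), the inequality $\gamma_c\le\gamma^*$, and Proposition 3.2(iii). ∎

**Corollary 3.1.** *For system (2), the following hold.*

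*(i) If $\mathbb E|f_x|^2\le r^2|x|^2$ with $0<r<1$, then for every output map $m$,*
$$\gamma_c\le\frac{\|\mathcal L\|_+}{\sqrt{1-r^2}},\qquad \|\mathcal L\|_+\le\gamma^*\le\frac{2\|\mathcal L\|_+}{\sqrt{1-r}}.$$

*(ii) If $|m(x)|\ge|x|$ and $\|\mathcal L\|_+\le\gamma$ with $1<\gamma<\sqrt3$, then*
$$\gamma_c\le\frac2{3-\gamma^2},\qquad \gamma^*\le\frac3{3-\gamma^2}.$$

*For $n\ge2$, both bounds on $\gamma_c$ are sharp.*

*Proof.* For (i), normalize by any number larger than $\|\mathcal L\|_+$ and take $\rho=0$. Then $\mu^2=1-r^2$ and $\Phi=(1-r^2)^{-1/2}$. For (ii), normalize by $\gamma$ and take $\rho=1/\gamma$, $r=\gamma$. Then $\ell=\gamma-1/\gamma$, $\mu=\rho$ and $\gamma\Phi=2/(3-\gamma^2)$. Now apply Theorem 3.1 and Proposition 3.2. ∎

The threshold $\sqrt3$ extends to system (1). There the test of [6] requires $V$ to have a quadratic upper bound, and replaces the second inequality in (5) by
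$$\big(1-\tfrac1\beta\big)\mathbb EV\big(\tfrac\beta{\beta-1}g(x,\omega_0)v\big)+|m_1(x)v|^2\le\gamma^2|v|^2.\tag{14}$$

**Corollary 3.2.** *Suppose that system (1) satisfies $gg^T\ge I$ everywhere, $|m(x)|\ge|x|$, and $\|\mathcal L\|_+\le\gamma$ with $1<\gamma<\sqrt3$. Then $\gamma^*\le3\gamma/(3-\gamma^2)$.*

*Proof.* The right inverse $g^+=g^T(gg^T)^{-1}$ has norm at most one. Feeding $g^+(x_k,\omega_k)v_k$ into (1) reproduces the trajectory of (2), so (2) has preview gain at most $\gamma$. The proof of Proposition 3.2(ii) then gives a pair $(\beta,V)$ satisfying (5) at the level $\Gamma=3/(3-\gamma^2)>1$.

In (1), steer to $x_1=x$, apply $v_1=tv$, and let $t\to\infty$. The gain bound yields
$$\mathbb E|g(x,\omega_0)v|^2+|m_1(x)v|^2\le\gamma^2|v|^2.$$
The left side of (14) is therefore at most $\Gamma^2\gamma^2|v|^2$. ∎

**Remark 3.2.** Corollary 3.1(i) fails if the disturbance enters only a subspace. On $\mathbb R^2$, let $x_{k+1}=f(x_k)+e_1v_k$, where $f(e_1)=re_2$ and $f=0$ elsewhere. Let $m$ be the indicator of the point $re_2/2$. This point is unreachable, so the gain is zero. Yet a convex storage function at level $\Gamma$ must satisfy
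$$1\le V(re_2/2)\le\tfrac12V(re_2)\le\tfrac12V(e_1)\le\tfrac12\Gamma^2 .$$

We now turn to quadratic storage functions and the ordinary gain. Define the polytope
$$\Pi=\{(M,a,s):\ M\ge\rho^2,\ \ a\ge0,\ \ 0\le s\le\sigma^2,\ \ a+s\le r^2,\ \ M+\kappa a+\rho^2s\le1\}$$
and the number
$$\Psi=\Psi(r,\rho,\sigma)=\sup\Big\{\frac{\sqrt M}{\sqrt{1-s}-\sqrt a}:\ (M,a,s)\in\Pi,\ a+s<1\Big\}.\tag{15}$$

This number is finite if and only if $a+s<1$ throughout $\Pi$. One direction follows from compactness. For the other, take a point of $\Pi$ with $a+s\ge1$ and raise $M$ to $1-\kappa a-\rho^2s$, which is positive. Then scale $(a,s)$ down so that $a+s$ approaches $1$ from below.

**Theorem 3.2.** *Let $n\ge2$. Over the systems (2) that satisfy $\|\mathcal L\|\le1$ and ($A_1$)–($A_3$), the supremum of $\gamma_q$ equals $\Psi(r,\rho,\sigma)$. If $\sigma>0$, the supremum of $\gamma_c$ also equals $\Psi(r,\rho,\sigma)$, and both statements hold for $n=1$ as well.*

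*Proof.* Examples 5.1 and 5.2 give the lower bounds for $\sigma=0$ and $\sigma>0$, respectively. It remains to show that $\gamma_q\le\Psi$ when $\Psi<\infty$.

For $x\ne0$, put
$$(M,a,s)=|x|^{-2}\big(|m(x)|^2,\ |\mathbb Ef_x|^2,\ \mathbb E|f_x-\mathbb Ef_x|^2\big).$$
The input $v_0=x$, $v_1=\kappa\,\mathbb Ef_x$, followed by zeros, gives
$$M+\rho^2\big((1+\kappa)^2a+s\big)\le1+\kappa^2a.$$
Since $\rho^2(1+\kappa)^2-\kappa^2=\kappa$, the point $(M,a,s)$ lies in $\Pi$.

We use the Lagrange multiplier theorem [13, §8.3] in the following form. Let $J$ and $H$ be concave on a convex set. If $H>0$ somewhere, and $J\le0$ wherever $H\ge0$, then $J+PH\le0$ everywhere for some $P\ge0$.

On $\Pi\times\mathbb R^+$, with last coordinate $T$, take
$$J=M-\Psi^2T,\qquad H=(\sqrt a+\sqrt T)^2+s-1.$$
Both functions are concave, and $H>0$ for $T>1$. If $H\ge0$, then $\sqrt T\ge\sqrt{1-s}-\sqrt a$, so $J\le0$ by (15). Let $P$ be the resulting multiplier.

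For $T=|v|^2/|x|^2$ we have $\mathbb E|f_x+v|^2-|x|^2\le H|x|^2$. Hence $V(x)=P|x|^2$ satisfies (3) at level $\Psi$ for $x\ne0$. Letting $T\to\infty$ gives $P\le\Psi^2$, which covers $x=0$. ∎

**Remark 3.3.** We evaluate $\Psi$ in the cases listed in the introduction.

(a) Let $\sigma=0$. The derivative of $\sqrt{1-\kappa u^2}/(1-u)$ has the sign of $1-\kappa u$, which is positive for $u\le\ell$ by (7). So $\Psi=\sqrt{1-\kappa\ell^2}/(1-\ell)$ if $\ell<1$, and $\Psi=\infty$ otherwise. For $\rho=1/\gamma$ and $r=\gamma$, this gives $\gamma\Psi=\gamma/(1+\gamma-\gamma^2)$ when $\gamma$ is below the golden ratio.

(b) Let $\rho=0$ and $r<1$. On $\Pi$ we have
$$\sqrt{1-s}-\sqrt a=\frac{1-a-s}{\sqrt{1-s}+\sqrt a}\ge1-r,$$
with equality at $(a,s)=(r^2,0)$. So $\Psi=1/(1-r)$ for every $\sigma$.

(c) Let $\rho=1/\gamma$, $r=\gamma$ and $\sigma\le1$. Since $\rho^2\le\kappa$, the polytope meets the plane $a+s=1$ exactly when it contains $(\rho^2,1-\sigma^2,\sigma^2)$. Hence $\Psi<\infty$ if and only if
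$$\gamma^4-3\gamma^2+1+\sigma^2<0.$$
For the ordinary gain, the threshold for convex storage functions is therefore $\sqrt3$ at $\sigma=0$. It is below the golden ratio for every $\sigma>0$, and it falls to $\sqrt2$ at $\sigma=1$.

## 4. $H_\infty$ control by a convex feasibility problem

Consider the controlled system
$$x_{k+1}=f(x_k,\omega_k)+h(x_k,\omega_k)u_k+v_k,\qquad z_k=m(x_k,u_k),\tag{16}$$
where $m(0,0)=0$ and $|m(x,u)|^2$ is convex in $u$. Let $\mathbb U$ be a convex set of Borel feedback laws $u=\alpha(x)$ with $\alpha(0)=0$. It may express input bounds, a decentralized structure or a linear parametrization. Write $\mathcal L_\alpha$ for the closed-loop operator.

For linear plants on a finite horizon, Dvijotham, Todorov and Fazel [14] found a surrogate objective that is convex in the feedback gains. The next theorem gives a convex relaxation for nonlinear stochastic plants on an infinite horizon. The relaxation is infinite-dimensional in general.

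**Theorem 4.1.** *Suppose that $\Phi=\Phi(r,\rho)<\infty$. Let $\mathcal K$ be the set of pairs $(\alpha,q)$, with $\alpha\in\mathbb U$, $q:\mathbb R^n\to\mathbb R^+$ and $q(0)=0$, such that for all $x$*
$$2\,\mathbb Eq^*\big(f_x+h(x,\omega_0)\alpha(x)\big)+2q(x)+\frac1\Phi\Big(\mu|x|^2+\frac{|m(x,\alpha(x))|^2}\mu\Big)\le2|x|^2.$$

*(i) The set $\mathcal K$ is convex.*

*(ii) If $(\alpha,q)\in\mathcal K$, then $\|\mathcal L_\alpha\|\le\|\mathcal L_\alpha\|_+\le\Phi$.*

*(iii) If the closed loop of $\alpha\in\mathbb U$ satisfies ($A_1$), ($A_2$) and $\|\mathcal L_\alpha\|_+\le1$, then $(\alpha,q)\in\mathcal K$ for some $q$.*

*(iv) Let $n\ge2$ and $\Gamma<\Phi$. There are a noise-free plant (16) and two feedback laws as in (iii) whose average has gain greater than $\Gamma$.*

By (iv), no convex set of feedback laws that contains all those in (iii) can guarantee a smaller level for all plants.

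*Proof.* The map $(q,y)\mapsto q^*(y)$ is a supremum of linear functions of the pair $(q,y)$, so it is jointly convex. This proves (i). Lemmas 3.1 and 2.1 give (ii), and Proposition 3.1 gives (iii). Part (iv) is proved at the end of Example 5.1. ∎

## 5. Extremal examples

**Example 5.1 (Smooth noise-free systems).** Let $n\ge2$. Fix $\nu\in(0,1)$ with $\rho^2\le\nu^2\le1-\kappa\ell^2$. In the plane spanned by $e_1$ and $e_2$, consider
$$\Lambda=\{y:\ |y|<\ell,\ |y-e_1|>\nu\}.$$
This is an open disc with a closed disc removed. It is connected and contains $0$. Given $y_+,y_-\in\Lambda$, choose a $C^\infty$ curve $\psi:[-1,1]\to\Lambda$ with $\psi(0)=0$ and $\psi(\pm1)=y_\pm$.

For small $\varepsilon>0$, let $A$ be the open ball in $\mathbb R^n$ of radius $\varepsilon$ about $e_1$, and put $x_\pm=e_1\pm\frac\varepsilon2e_2$. Choose a $C^\infty$ function $\chi:\mathbb R^n\to[-1,1]$ that vanishes outside $A$ and has $\chi(x_\pm)=\pm1$. Define $f(x)=\psi(\chi(x))$ and
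$$m(x)=\big(\rho+(\nu-\rho)\chi(x)^2\big)x,\qquad S(x)=\rho^2|x|^2+(1-\rho^2)(1-\varepsilon)^2\,\mathbf 1_A(x).\tag{17}$$
Assumption ($A_2$) holds. Since $\max|\psi|<r$, so does ($A_1$) for small $\varepsilon$. Also $S(x)\le|x|^2$ everywhere, and $S=1+O(\varepsilon)$ on $A$.

*The gain is at most one.* By Lemma 2.1, it suffices to check that
$$S(p)-|p-f(x)|^2\le S(x)-|m(x)|^2\qquad\text{for all }x,p.$$
For $x\notin A$, this reads $S(p)\le|p|^2$. For $x\in A$, the right side is at least $1-\nu^2-O(\varepsilon)$. The left side is at most

- $\kappa\max|\psi|^2$ if $p\notin A$, by (7);
- $1-\min|\psi-e_1|^2+O(\varepsilon)$ if $p\in A$.

The numbers $\kappa\max|\psi|^2$ and $1-\min|\psi-e_1|^2$ are smaller than $1-\nu^2$ and do not depend on $\varepsilon$. Hence $\|\mathcal L\|_+=\|\mathcal L\|\le1$ for small $\varepsilon$.

*Convex storage functions.* Take $y_+$ and $y_-$ symmetric about the $e_1$-axis. Put $\bar y=\frac12(y_++y_-)$ and $v_\pm=x_\pm-\bar y$, so that $|v_+|=|v_-|$. If $V$ is a convex storage function at level $\Gamma$, then
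$$V(x_\pm)\le\tfrac12V(y_++v_\pm)+\tfrac12V(y_-+v_\pm)\le\tfrac12V(x_+)+\tfrac12V(x_-)-\nu^2+\Gamma^2|v_+|^2.$$
Adding these two inequalities gives
$$\gamma_c\ge\nu/|x_+-\bar y|.\tag{18}$$

Suppose that $\Phi<\infty$, and take $\nu=\mu$. We check that $\mu>|1-\ell|$. If $\ell\ge1$, then $\mu^2\ge\rho^2>\ell^2-1\ge(\ell-1)^2$. If $\ell<1$, then both $1-\ell^2$ and $1-\kappa\ell^2$ exceed $(1-\ell)^2$, the latter because $(1+\kappa)\ell<2$ by (7).

Since also $\mu<1+\ell$, the circles $|y|=\ell$ and $|y-e_1|=\mu$ cross at two points. These lie in the closure of $\Lambda$ and have first coordinate
$$\frac{1+\ell^2-\mu^2}2=1-\frac\mu\Phi.$$
Choosing $y_\pm$ close to them, and then $\varepsilon$ small, makes the right side of (18) arbitrarily close to $\Phi$.

If $\Phi=\infty$, apply this construction with $r'<r$ and let $r'^2\uparrow1+\rho^2$. By (8), $\Phi(r',\rho)\to\infty$. This completes the proof of Theorem 3.1(ii).

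If $\rho>0$ and $\ell^2>1+\rho^2$, a single system already has $\gamma_c=\gamma^*=\infty$. Take $\nu=\rho$ and $y_\pm=e_1\pm be_2$ with $\rho<b<\sqrt{\ell^2-1}$. For $\varepsilon<2b$, every convex $V$ satisfies
$$V(x_+)+V(x_-)\le V(y_+)+V(y_-)=V(f(x_+))+V(f(x_-)).$$
Thus, for every $\gamma>\sqrt3$, there is a smooth planar system with $z=x$ and gain at most $\gamma$ that has no strict convex Lyapunov function.

*Quadratic storage functions.* A quadratic form is even. Taking $x=x_+$ and $v=-x_+-y_+$ in (3) therefore gives
$$\gamma_q\ge\nu/|x_++y_+|.$$
If $\ell<1$, let $\nu\to\sqrt{1-\kappa\ell^2}$, $y_+\to-\ell e_1$ and $\varepsilon\to0$. The bound tends to $\Psi(r,\rho,0)$ by Remark 3.3(a). If $\ell\ge1$, replace $r$ by $r'\uparrow1$. This proves the lower bound in Theorem 3.2 for $\sigma=0$.

*Averages of feedback laws.* Take the plant $x_{k+1}=u_k+v_k$, $z_k=m(x_k)$, with $m$ from (17), and put $\alpha_\pm(x)=\psi(\pm\chi(x))$. The verification of ($A_1$), ($A_2$) and the gain applies to both closed loops. The average of $\alpha_+$ and $\alpha_-$ maps $x_+$ to $\bar y$.

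Under this average, the input $v_0=x_+$, followed by $N$ copies of $x_+-\bar y$, holds the state at $x_+$. Letting $N\to\infty$ shows that the gain is at least the right side of (18). This proves Theorem 4.1(iv).

**Example 5.2 (Multiplicative noise).** Here the dynamics are active only on a small set. The noise prevents a disturbance without preview from keeping the state in that set, but a convex function cannot register this.

Let $n\ge1$ and $\sigma>0$. The polytope $\Pi$ has nonempty interior, so the supremum in (15) may be taken over interior points. Fix an interior point $(\nu^2,a,s)$ with $a+s<1$ and $\nu>0$, and put $d=\sqrt{1-s}-\sqrt a$.

Let $\xi\in\{-1,1\}$ have mean $\sqrt{1-s}$. Let $\eta$ be independent of $\xi$ and uniform on $[-\delta,\delta]$, and put $\omega_0=\xi+\eta-d$. Then $\omega_0$ is bounded, with mean $\sqrt a$, variance $s'=s+\delta^2/3$, and density at most $1/(2\delta)$. Fix $\delta>0$ so small that $(\nu^2,a,s')$ is still an interior point of $\Pi$.

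Let $A$ be the union of the open balls of radius $\varepsilon$ about $\pm e_1$. Choose a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that vanishes outside $A$ and has $\chi(\pm e_1)=1$. Put
$$f(x,\omega)=\omega\,\chi(x)\,x,$$
and define $m$ and $S$ by (17). Assumptions ($A_1$)–($A_3$) hold.

*The ordinary gain is at most one.* We check (3) for $S$ at level $1$. For $x\notin A$, it follows from $S(v)\le|v|^2$. For $x\in A$, the right side of (3) is at least $1-\nu^2-O(\varepsilon)$. Put $y=\chi(x)x$ and $\pi=\mathbb P(\omega_0y+v\in A)$. By (7),
$$\mathbb ES(\omega_0y+v)-|v|^2\le(\kappa a+\rho^2s')(1+\varepsilon)^2+\pi,$$
and $\kappa a+\rho^2s'<1-\nu^2$.

If $|y|\ge\sqrt\varepsilon$, the set of real $t$ with $ty+v\in A$ has length at most $4\sqrt\varepsilon$. Then $\pi\le2\sqrt\varepsilon/\delta$, and (3) holds for small $\varepsilon$. It also holds if $\pi=0$.

In the remaining case, $|y|<\sqrt\varepsilon$ and $\pi>0$. Then $|v|\le1+O(\sqrt\varepsilon)$, and the left side of (3) is at most
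$$\mathbb E|\omega_0y+v|^2-|v|^2=O(\sqrt\varepsilon).$$
Since $\nu<1$ and all these estimates are uniform in $x$ and $v$, we have $\|\mathcal L\|\le1$ for small $\varepsilon$.

*Convex storage functions.* Let $V$ be a convex storage function at level $\Gamma$. For $x=\pm e_1$ and $v=d\,x$, we have $f_x+v=(\xi+\eta)x$. Jensen's inequality in $\eta$, together with (3), gives
$$\mathbb EV(\xi x)\le V(x)-\nu^2+\Gamma^2d^2.$$
Add these two inequalities and use $V(\xi e_1)+V(-\xi e_1)=V(e_1)+V(-e_1)$. The result is $\gamma_c\ge\nu/d$. Taking the supremum over interior points of $\Pi$ completes the proof of Theorem 3.2.

**Example 5.3 (The endpoint $\sqrt3$).** Let $y_1,\dots,y_6$ be the vertices of a regular hexagon in $\mathbb R^2$ with centre $0$ and inradius $1$. Let $p_i=\frac12(y_i+y_{i+1})$, with indices taken modulo $6$. Put $m(x)=x$ and $f(p_i)=y_i$, and let $f=0$ elsewhere. Define $S(p_i)=3$ and $S(x)=|x|^2$ elsewhere. We claim that
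$$S(p)-3|p-f(x)|^2\le S(x)-|x|^2\qquad\text{for all }x,p.$$

If $x$ is not one of the $p_i$, this reads $S(p)\le3|p|^2$. If $x=p_i$, the right side equals $2$. For $p=p_j$, the left side is at most $2$ because $|p_j-y_i|^2\ge\frac13$. For any other $p$, it is at most $\frac32|y_i|^2=2$. Hence $\|\mathcal L\|\le\sqrt3$.

On the other hand, every convex $V$ satisfies
$$\sum_iV(p_i)\le\sum_iV(y_i)=\sum_iV(f(p_i)).$$
So there is no strict convex Lyapunov function, and $\gamma_c=\gamma^*=\infty$. The strict inequality $\gamma<\sqrt3$ in Corollaries 3.1 and 3.2 cannot be relaxed.

## 6. Conclusions

For systems with full-state additive disturbance, a bound on the preview gain can replace convexity of the data as the source of a convex storage function. Under ($A_1$) and ($A_2$), and for $n\ge2$, the exact worst-case loss is $\Phi(r,\rho)$. When finite, this is also the best factor for a relaxation of state-feedback design that is convex in the feedback law. For the ordinary gain and any positive noise level, the exact loss is $\Psi(r,\rho,\sigma)$, which quadratic functions already achieve.

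We have not found the worst-case value of $\gamma_c$ for noise-free scalar systems. For $\gamma^*$ we have found exactly when the worst case is finite, but its value only up to constant factors, in the two cases of Corollary 3.1. The extremal families have no common Lipschitz constant, so a prescribed Lipschitz bound may give smaller losses.
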